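# Monotonicity Properties of the Sensitivity Set of a Bayesian Belief Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensitivity analysis of a Bayesian belief network can be confined to the sensitivity set of the node of interest. This set may grow or shrink when a node is observed, and in experiments on random networks its average size first rises and then falls. We ask which laws govern its dependence on the set of observed nodes in an arbitrary acyclic digraph. We show that the dependence is monotone up to an explicit involution. The order behind this fact has three consequences. When some observations are chosen to keep the sensitivity set small and others to make it large, there is always a pure saddle point. When nodes are observed independently, memberships of the sensitivity set are positively correlated. When n nodes are observed in uniformly random order, the size of the set crosses any given level at most (1+o(1))√(πn/2) times in expectation, and this constant is optimal. The rise and fall itself is not a law: with unrestricted in-degrees, the average size can approximate any continuous curve, away from the extreme numbers of observations.

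## 1 Introduction

The conditional probabilities of a Bayesian belief network are estimated from limited data or elicited from experts. A sensitivity analysis investigates how errors in these numbers affect a probability of interest. Since a network may contain thousands of numbers, it pays to know beforehand which of them can be skipped.

Coupé and Van der Gaag showed that only the nodes in the *sensitivity set* need be studied [Coupé & Van der Gaag, 2002]. This set is determined by the digraph, the node of interest, and the set of observed nodes. Its dependence on the observed nodes looks irregular, since one and the same observation can open some chains and block others. Yet their experiments show a simple pattern: as randomly selected observations accumulate, the average size of the set goes up and then comes down.

In this paper, we ask how much regularity is forced in *every* acyclic digraph. The shape of the average curve turns out not to be forced. What is forced is a concealed monotonicity. Given a set of observed nodes, exchange the roles of observed and unobserved among all nodes that lie strictly above an observed node or the node of interest. This operation is an involution, and after applying it the sensitivity set grows with the set of observations. From the underlying order we obtain a minimax property, a correlation inequality, and an asymptotically exact bound on how often the size of the set oscillates. The monotonicity is special to the sensitivity set: it fails for the set of nodes that are d-connected to the node of interest.

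Section 2 fixes our notation, and Section 3 establishes the monotonicity. Section 4 treats observations that are selected deliberately, and Section 5 treats random observations. Section 6 discusses earlier work, and Section 7 concludes. The main text contains proof sketches; complete proofs are given in the appendix.

## 2 The belief-network framework

Only the qualitative part of a belief network concerns us. It is an acyclic digraph $G$ with a node of interest $V_r$, which is never observed. We write $N=V(G)\setminus\{V_r\}$ and $n=|N|$. Any $O\subseteq N$ can serve as the set of observed nodes. Symmetric difference is denoted by $\triangle$. To treat nodes *bottom-up* is to treat them in reverse topological order.

**Definition 2.1** [Coupé & Van der Gaag, 2002] *Let $G^*$ result from $G$ by giving each node $V_i$ a new predecessor $X_i$. The* sensitivity set *$Sen(O)$ consists of the nodes $V_i$ for which $O$ does not d-separate $X_i$ from $V_r$ in $G^*$.*

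We will work with an equivalent description.

**Definition 2.2** *Let $Anc(O)$ be the set of nodes in $N$ that have a proper descendant in $O\cup\{V_r\}$. The* pruned digraph *$G_O$ is the subgraph of $G$ induced by $O\cup Anc(O)\cup\{V_r\}$, with all arcs leaving $O$ deleted.*

Whether a node lies in $Anc(O)$ depends only on which of its proper descendants are observed.

**Lemma 2.3** *$Sen(O)$ is the connected component of $V_r$ in $G_O$, where directions of arcs are ignored.*

**Example 2.4** Our running example is the fragment

$$F\to S\to C\to B,\qquad H\to C,\qquad T\to B$$

of the ALARM-network. The letters stand for *LV failure*, *Stroke vol*, *CO*, *Blood press*, *Heart rate* and *TPR*, and $V_r=F$. We have

$$Sen(\varnothing)=\{F\},\qquad Sen(\{C\})=Sen(\{B,C\})=\{F,S,C,H\},\qquad Sen(\{B\})=V(G).$$

Observing $C$ thus enlarges the sensitivity set if $B$ is unobserved, and reduces it if $B$ is observed. □

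A real function of sets of nodes is *increasing* if it does not decrease when nodes are added. A property of sets is increasing if its indicator is. Examples are containing a given node, and containing nodes that together have more than a given number of conditional probabilities.

## 3 Monotonicity in a sensitivity analysis

An unobserved node either is pruned away or passes information on. An observed node is intermediate between the two: it is retained, but loses its outgoing arcs.

**Definition 3.1** *The* rank *of $V\in N$ given $O$ is*

$$\rho_O(V)=\begin{cases}0&\text{if }V\notin O\text{ and }V\notin Anc(O),\\ 1&\text{if }V\in O,\\ 2&\text{if }V\notin O\text{ and }V\in Anc(O).\end{cases}$$

*We set $\rho_O(V_r)=2$, and write $O\preceq O'$ if $\rho_O\le\rho_{O'}$ at every node.*

Note that a node of $N$ is in $Anc(O)$ exactly if it has a successor of positive rank.

**Lemma 3.2** *(a) If $O\preceq O'$, then $Sen(O)\subseteq Sen(O')$.*

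*(b) Let $V\in N\setminus O$. If $V\notin Anc(O)$, then $O\preceq O\cup\{V\}$. Otherwise, $O\cup\{V\}\preceq O$.*

**Proof (Sketch).** Nodes and arcs of the pruned digraph are specified by lower bounds on ranks, which gives (a). Part (b) follows by comparing ranks. □

The direction in part (b) varies with $O$. Nevertheless, a single change of coordinates makes the sensitivity set monotone.

**Definition 3.3** *The* mirror *of $O\subseteq N$ is $\mu(O)=O\,\triangle\,Anc(O)$.*

**Proposition 3.4** *The map $\mu$ is an involution on the subsets of $N$, and $Y\subseteq Y'$ implies $Sen(\mu(Y))\subseteq Sen(\mu(Y'))$.*

**Proof (Sketch).** Mirroring keeps the lowest observed nodes, and hence preserves $Anc$. The rank of a node given $\mu(Y)$ then counts how many of the two sets $Y$ and $Anc(Y)$ contain it. □

**Example 3.5** In the running example, the sets $\varnothing$, $\{S\}$, $\{C\}$, $\{B\}$ have the nested mirrors $\varnothing$, $\{S\}$, $\{S,C,H\}$, $N$. Their sensitivity sets $\{F\}$, $\{F,S\}$, $\{F,S,C,H\}$, $V(G)$ are nested accordingly.

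The nodes that are d-connected to $F$ behave differently. Given $\varnothing$, they include $B$ but not $H$. Given $\{C\}$, they include $H$ but not $B$. A single observation thus produces incomparable sets. □

## 4 Selected observations in a sensitivity analysis

Suppose that the nodes in a set $I$ are observed in any case. We decide which nodes of a set $D$ are observed, and we would like the sensitivity set to be small, for example to keep poorly assessed probabilities out of it. Which nodes of a third set $E$ are observed is beyond our control. One would expect that it helps to know the latter before deciding. In the worst case, it never does.

**Definition 4.1** *Let $I,D,E\subseteq N$ be disjoint. The* saddle set *$Z$, with $I\subseteq Z\subseteq I\cup D\cup E$, is constructed bottom-up. A node of $D$ is included exactly if it is in $Anc(Z)$. A node of $E$ is included exactly if it is not in $Anc(Z)$.*

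The construction takes time linear in the size of $G$.

**Proposition 4.2** *For all $D'\subseteq D$ and $E'\subseteq E$,*

$$Sen\big(I\cup(Z\cap D)\cup E'\big)\ \subseteq\ Sen(Z)\ \subseteq\ Sen\big(I\cup D'\cup(Z\cap E)\big).$$

**Proof (Sketch).** Given the ranks of its successors, a node has two possible ranks. The saddle set takes the lower one on $D$ and the higher one on $E$. The inclusions follow by bottom-up induction. □

A family $\mathcal F$ of subsets of $N$ *shatters* $A\subseteq N$ if every subset of $A$ equals $O\cap A$ for some $O\in\mathcal F$. The family is *lopsided* if, for every shattered $A$, there is a single $W\subseteq N\setminus A$ with $W\cup A'\in\mathcal F$ for all $A'\subseteq A$ [Lawrence, 1983, Bandelt *et al.*, 2006].

**Corollary 4.3** *For every increasing function $c$,*

$$\min_{D'\subseteq D}\max_{E'\subseteq E}c\big(Sen(I\cup D'\cup E')\big)=\max_{E'\subseteq E}\min_{D'\subseteq D}c\big(Sen(I\cup D'\cup E')\big)=c(Sen(Z)).$$

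*For every increasing property, the sets $O$ for which $Sen(O)$ has the property form a lopsided family, and so do the remaining sets.*

The one decision $Z\cap D$ is thus minimax for all increasing costs simultaneously.

**Example 4.4** In the running example, let $I=\varnothing$, $D=\{C,H\}$ and $E=\{B,T\}$. Then $Z=\{B,C,H\}$ and $Sen(Z)=\{F,S,C\}$. Observing $C$ and $H$ confines the analysis to these three nodes, whatever happens on $E$. If $B$ is observed and $T$ is not, no decision avoids any of the three.

Acyclicity is essential here. Consider d-separation in the cyclic digraph $V_r\to V_1\rightleftarrows V_2\leftarrow V_3$ from [Spirtes, 1995], with $V_3$ unobserved. The node $V_3$ is in the sensitivity set when exactly one of $V_1$ and $V_2$ is observed. For $D=\{V_1\}$ and $E=\{V_2\}$, there is no saddle point. □

The saddle set also shows that a rise followed by a fall can always be arranged, and so can the reverse.

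**Proposition 4.5** *Let $O,O'\subseteq N$. The nodes of $O\triangle O'$ can be switched one at a time, each exactly once, in an order for which the sensitivity sets first increase and then decrease under inclusion. There also is an order for which they first decrease and then increase. Either phase may be empty, and the inclusions need not be strict.*

**Proof (Sketch).** Walk bottom-up from both $O$ and $O'$ to a common saddle set. □

In the second order, every intermediate sensitivity set is contained in the initial or the final one.

## 5 Random observations in a sensitivity analysis

We now turn to the random setting that motivated our question. Membership of the sensitivity set is not a monotone event in the observations, so the classical correlation inequality for monotone events does not apply directly. Its conclusion holds nonetheless.

**Proposition 5.1** *Let each $V_i\in N$ be observed independently, with any probability $p_i$. For all increasing functions $c$ and $c'$,*

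$$\mathbb E\big[c(Sen(O))\,c'(Sen(O))\big]\ \ge\ \mathbb E\big[c(Sen(O))\big]\cdot\mathbb E\big[c'(Sen(O))\big].$$

*The same holds if $G$ is random as well, with each arc that respects a fixed node ordering present independently of the other arcs and of $O$.*

**Proof (Sketch).** Draw the ranks bottom-up from independent uniform variables, such that a large value always selects the higher of the two possible ranks. The sensitivity set is increasing in these variables. □

In particular, the probability that a collection of nodes all stay out of the sensitivity set is at least the product of their separate probabilities of staying out. Independence cannot be dropped: if $G$ consists of $V_r$ and two successors, exactly one of which is observed, then their memberships exclude each other.

Next, let all nodes of $N$ be observed one after another, in uniformly random order. After $k$ steps the observed set is a uniform $k$-subset of $N$. For an increasing property, we count the *changes*: the steps at which the sensitivity set gains or loses the property. Let $K(n)$ be the largest expected number of changes, over all acyclic digraphs with $n+1$ nodes, all nodes of interest and all increasing properties.

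**Proposition 5.2** *For all $n$, we have $K(n)\le\frac{\pi}{2}\sqrt n$. As $n\to\infty$,*

$$K(n)=(1+o(1))\sqrt{\pi n/2}.$$

*This value is attained asymptotically by a property of the form $|Sen(O)|>b$.*

**Proof (Sketch).** By Lemma 3.2, the direction in which a node acts is determined by the nodes below it. The rate of changes is therefore proportional to the covariance of the property with a martingale. The central limit theorem gives the constant. The lower bound comes from the next example. □

**Example 5.3** Let $G$ consist of $V_r$ with $m$ predecessors and $m$ successors. The sensitivity set comprises $V_r$, the unobserved predecessors and the observed successors. If successors and predecessors are observed alternately, starting with a successor, the property $|Sen(O)|>m+1$ changes at all $n=2m$ steps. In random order, it changes $4^m/\binom{2m}{m}-1\sim\sqrt{\pi n/2}$ times on average. □

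Let $K_1(n)$ be defined as $K(n)$, but only for the property of containing one given node. Up to logarithmic factors, determining $K_1(n)$ is a problem about relay circuits.

A *switching network* has a set of wires, among them two terminals, and a collection of switches. Each switch is a non-empty set of wires, which it joins when it is closed. A switch is *pivotal* if its state decides whether the terminals are joined, given the states of the other switches. Let each switch be closed independently with probability ½. We write $J(m)$ for the largest expected number of pivotal switches in a network with at most $m$ wires and at most $m$ switches.

**Proposition 5.4** *For all sufficiently large $n$,*

$$\tfrac14\,J\big(\lfloor n/(9\ln n)\rfloor\big)\ \le\ K_1(n)\ \le\ 3+2\,J(n+1)\ln n .$$

*Moreover, $n^{3/8-o(1)}\le K_1(n)\le\frac\pi2\sqrt n$.*

**Proof (Sketch).** Given $O\cup Anc(O)$, the pruned digraph is a switching network. Conversely, a digraph can simulate any switching network with logarithmic overhead. The exponent 3/8 comes from planar percolation. □

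The same simulation shows that the experimental rise and fall is a feature of the digraphs that were sampled. Let $e_k$ be the average of $|Sen(O)|$ over all $O\subseteq N$ with $|O|=k$.

**Proposition 5.5** *Let $g:[0,1]\to[0,1]$ be continuous and let $0<\varepsilon<\frac12$. For every sufficiently large $n$, there is an acyclic digraph with $n+1$ nodes and a node of interest such that*

$$|e_k/n-g(k/n)|\le\varepsilon\qquad\text{for all }\varepsilon n\le k\le(1-\varepsilon)n .$$

*Its directed paths have at most two arcs; its in-degrees are not bounded.*

**Proof (Sketch).** Parallel series of switches can be made to conduct, with high probability, only within a prescribed window of observation rates. Such windows control the access to large groups of nodes. □

## 6 Previous work

The sensitivity set, and the experiments that prompted our question, are due to [Coupé & Van der Gaag, 2002]. The same set appears as the set of required, or requisite, probability nodes in [Geiger *et al.*, 1990] and [Shachter, 1998]. It is compared with other relevance sets in [Meekes *et al.*, 2015]. Lemma 2.3 is a direct consequence of the pruning test in [Darwiche, 2009].

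The effect of a *single* observation, as described by Lemma 3.2, is essentially known. Coupé and Van der Gaag argue informally along these lines when they explain their curves. For an individual independence statement, it corresponds to the ordered upward- and downward-stability of [Sadeghi, 2017].

The closest global result concerns the existence of d-separating sets. If some set between $I$ and $I\cup D$ separates two nodes, then so does the set obtained by adding to $I$ the nodes of $D$ that are ancestors of $I$ or of the two nodes [Tian *et al.*, 1998, Van der Zander *et al.*, 2019]. This corresponds to the case $E=\varnothing$ of Proposition 4.2. Our proofs for Sections 3 and 4 show monotonicity of the whole pruned digraph, and apply unchanged when two unobserved nodes are retained instead of one. They therefore also show that the sets that d-separate two given nodes form a lopsided family.

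Random conditioning sets are studied in [Feigenbaum *et al.*, 2023], where the probability of d-separation in a random digraph is bounded from above. We know of no earlier statement of the involution, the minimax property, the correlation inequality, or the bound on the number of changes.

Several of our techniques are borrowed. Proving positive correlation by a sequential monotone construction is standard in reliability theory [Barlow & Proschan, 1975]. Proposition 5.2 adapts the usual bound on the total influence of a monotone Boolean function [O'Donnell, 2014] to directions that depend on other variables. The steepness of relay circuits was first studied in [Moore & Shannon, 1956], and percolation was brought to bear on it in [Dubiner & Zwick, 1992]. Our windows are a variant of the tribes construction of [Ben-Or & Linial, 1985].

## 7 Conclusions

In every acyclic digraph, the sensitivity set is a monotone function of the mirrored set of observations. The order behind this fact gives a minimax choice of observations in linear time, positive correlations under independent observations, and the exact asymptotics of the largest expected number of changes in random order. It does not force the average size to rise and fall.

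We have not determined the growth exponent of $K_1(n)$. It lies between 3/8 and 1/2, and by Proposition 5.4 it is the same as that of $J(n)$. We also leave open which average curves are possible when degrees are bounded.

## Appendix

We give the full proofs in the order of the main text.

**Lemma A.1 (cf. Lemma 2.3)** *$Sen(O)$ is the component of $V_r$ in $G_O$.*

**Proof.** We use the following test [Darwiche, 2009, Theorem 4.1]. For two nodes outside $O$, keep only these nodes, $O$, and their ancestors, and delete all arcs leaving $O$. The two nodes are d-separated by $O$ exactly if they are disconnected in the result.

Apply the test to $X_i$ and $V_r$ in $G^*$. The result is $G_O$ with an auxiliary node attached to each of its nodes, together with $X_i$ as an isolated node if $V_i$ is not in $G_O$. Hence $X_i$ is connected to $V_r$ exactly if $V_i$ is in the component of $V_r$ in $G_O$. □

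**Lemma A.2 (cf. Lemma 3.2)** *The sensitivity set is monotone in $\preceq$. Observing a new node $V$ is a step up if $V\notin Anc(O)$, and a step down otherwise.*

**Proof.** The nodes of $G_O$ are those of positive rank. An arc $V\to W$ of $G$ is in $G_O$ exactly if $\rho_O(V)=2$ and $\rho_O(W)\ge1$. So $O\preceq O'$ makes $G_O$ a subgraph of $G_{O'}$, and Lemma A.1 applies.

If $V\notin Anc(O)$, observing $V$ raises its rank from 0 to 1. The set $Anc(O)$ can only grow, so no other rank decreases. If $V\in Anc(O)$, all ancestors of $V$ in $N$ are already in $Anc(O)$. This set is then unchanged, and the only effect is that the rank of $V$ drops from 2 to 1. □

**Proposition A.3 (cf. Proposition 3.4)** *The map $\mu$ is an involution, and $Sen\circ\mu$ is monotone under inclusion.*

**Proof.** From $\mu(Y)\subseteq Y\cup Anc(Y)$ we have $Anc(\mu(Y))\subseteq Anc(Y)$. Conversely, let $V\in Anc(Y)$, and let $W$ be its topologically last proper descendant in $Y\cup\{V_r\}$. Then either $W=V_r$ or $W\in Y\setminus Anc(Y)\subseteq\mu(Y)$, so that $V\in Anc(\mu(Y))$. Thus $Anc(\mu(Y))=Anc(Y)$, and therefore $\mu(\mu(Y))=Y$.

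For $V\in N$, checking the four cases now gives

$$\rho_{\mu(Y)}(V)=\mathbf 1[V\in Y]+\mathbf 1[V\in Anc(Y)].$$

Both terms are monotone in $Y$, and Lemma A.2 completes the proof. □

**Proposition A.4 (cf. Proposition 4.2 and Corollary 4.3)** *The saddle set satisfies the two inclusions, and the minimax and lopsidedness properties hold.*

**Proof.** For $V\in N$, let $a_O(V)=\mathbf 1[V\in Anc(O)]$. This is a non-decreasing function of the ranks of the successors of $V$, and $\rho_O(V)\in\{a_O(V),a_O(V)+1\}$. By construction, $\rho_Z=a_Z$ on $D$ and $\rho_Z=a_Z+1$ on $E$.

Let $O$ differ from $Z$ only on $E$. We show $\rho_O\le\rho_Z$ bottom-up. At a node $V\in N$, the induction hypothesis gives $a_O(V)\le a_Z(V)$. There are three cases.

- If $V\in E$, then $\rho_O(V)\le a_O(V)+1\le\rho_Z(V)$.
- If $V\notin E$ is in both sets, both ranks are 1.
- If $V\notin E$ is in neither set, the ranks are $2a_O(V)\le2a_Z(V)$.

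If $O$ differs from $Z$ only on $D$, the same induction shows $\rho_Z\le\rho_O$. The first case is then replaced by $\rho_Z(V)=a_Z(V)\le a_O(V)\le\rho_O(V)$ for $V\in D$. Lemma A.2 gives both inclusions.

The inclusions imply $\min\max\le c(Sen(Z))\le\max\min$. Since $\max\min\le\min\max$ always holds, the three quantities are equal.

Finally, let $c$ be the indicator of an increasing property, and let $I=\varnothing$. Suppose that the family $\{O:c(Sen(O))=0\}$ shatters $A$. With $E=A$ and $D=N\setminus A$, we have $\max\min=0$. Hence $\min\max=0$, which provides the required set $W$. Suppose instead that $\{O:c(Sen(O))=1\}$ shatters $A$. With $D=A$ and $E=N\setminus A$, we have $\min\max=1$. Hence $\max\min=1$, which again provides $W$. □

**Proposition A.5 (cf. Proposition 4.5)** *Both orders of switching exist.*

**Proof.** Let $Z$ be the saddle set for $I=O\cap O'$, $D=\varnothing$ and $E=O\triangle O'$. The sets $O\triangle Z$ and $O'\triangle Z$ partition $E$.

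Starting from $O$, switch the nodes of $O\triangle Z$ bottom-up. When $V$ is switched, the current set $Y$ agrees with $Z$ on all proper descendants of $V$. So $V\in Anc(Y)$ exactly if $V\in Anc(Z)$. By Definition 4.1, the node $V$ is added if it is outside $Anc(Y)$, and removed if it is inside. By Lemma A.2, each step goes up.

The same argument applies from $O'$ to $Z$. The first walk followed by the reverse of the second gives the first order. Exchanging $D$ and $E$ gives the second. □

**Proposition A.6 (cf. Proposition 5.1)** *Under independent observations and independent arcs, increasing functions of the sensitivity set are positively correlated.*

**Proof.** A fixed digraph is a special case of a random one. Let $u_i$, for $V_i\in N$, be independent uniform variables on $[0,1]$, independent of the arcs. Put $\rho(V_r)=2$, and define bottom-up

$$\rho(V_i)=\begin{cases}\mathbf 1[u_i>1-p_i]&\text{if }\rho=0\text{ on all successors of }V_i,\\ 1+\mathbf 1[u_i>p_i]&\text{otherwise.}\end{cases}$$

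Let $O=\{V:\rho(V)=1\}$. By induction, $\rho=\rho_O$. Given the arcs and all variables used earlier, $V_i$ is in $O$ with probability $p_i$ in both cases. Hence $(G,O)$ has the required distribution.

Each line of the definition is non-decreasing in $u_i$, and the second line is never smaller than the first. By induction, $\rho$ is non-decreasing in all $u_i$ and all arc indicators. By the description of $G_O$ in the proof of Lemma A.2, so is $Sen(O)$. Bounded non-decreasing functions of independent real random variables have non-negative covariance [Harris, 1960, Esary *et al.*, 1967], which proves the claim. □

To generate a random order, we give the nodes of $N$ independent uniform times in $[0,1]$. Let $O_p$ be the set of nodes with time at most $p$, and write $q=1-p$. For a function $f$ from subsets of $N$ to $\{0,1\}$, let

$$\Delta_if(O)=f(O\cup\{V_i\})-f(O\setminus\{V_i\}).$$

Conditioning on the time of each node shows that

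$$\mathbb E[\text{number of changes of }f]=\int_0^1\sum_i\mathbb E\,|\Delta_if(O_p)|\,dp.\tag{1}$$

**Proposition A.7 (cf. Proposition 5.2)** *$K(n)\le\frac\pi2\sqrt n$ and $K(n)\sim\sqrt{\pi n/2}$.*

**Proof.** Let $f(O)$ indicate that $Sen(O)$ has a given increasing property, and fix $0<p<1$. Let $x_i=\mathbf 1[V_i\in O_p]$. Let $s_i=-1$ if $V_i\in Anc(O_p)$, and $s_i=1$ otherwise. Lemma A.2 gives $|\Delta_if|=s_i\Delta_if$. As $s_i$ does not depend on $x_i$, averaging over $x_i$ gives

$$\mathbb E[f\,s_i(x_i-p)]=pq\,\mathbb E|\Delta_if|.$$

Put $M=(npq)^{-1/2}\sum_is_i(x_i-p)$ and $M^+=\max(M,0)$. Since $0\le f\le1$,

$$\sum_i\mathbb E|\Delta_if|=\sqrt{\frac n{pq}}\;\mathbb E[fM]\le\sqrt{\frac n{pq}}\;\mathbb E[M^+].\tag{2}$$

When the $x_i$ are revealed bottom-up, each $s_i$ is known before $x_i$. The terms of $M$ therefore are martingale differences, each with conditional variance $1/n$. So $\mathbb EM=0$ and $\mathbb EM^2=1$, whence $\mathbb EM^+=\frac12\mathbb E|M|\le\frac12$. As $\int_0^1(pq)^{-1/2}dp=\pi$, equations (1) and (2) give $K(n)\le\frac\pi2\sqrt n$.

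Now choose an extremal instance for each $n$. A martingale whose conditional variances sum to 1, and whose increments are bounded by a constant that tends to 0, converges in distribution to a standard normal variable [Hall & Heyde, 1980, Corollary 3.1]. This applies to $M$ for each fixed $p$. Since $\mathbb EM^2=1$, the variables are uniformly integrable, and so $\mathbb EM^+\to1/\sqrt{2\pi}$. Dominated convergence in (1) and (2) yields

$$\limsup_{n\to\infty} K(n)/\sqrt n\le\pi/\sqrt{2\pi}=\sqrt{\pi/2}.$$

For the lower bound, take the digraph of Example 5.3 with $m=\lfloor n/2\rfloor$, adding an isolated node if $n$ is odd. Along a random order, $|Sen(O)|-m-1$ performs a uniformly random walk with $m$ steps up and $m$ steps down. Each positive excursion from 0 contributes two changes. By symmetry, the expected number of changes equals the expected number of excursions, which is

$$\sum_{j=0}^{m-1}\frac{\binom{2j}{j}\binom{2m-2j}{m-j}}{\binom{2m}{m}}=\frac{4^m}{\binom{2m}{m}}-1\sim\sqrt{\pi m}.\qquad\square$$

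The two remaining proofs share a construction.

**Definition A.8** *Consider a switching network with a distinguished wire $s$, in which each switch is labelled positive or negative, and let $h\ge1$. Its* simulating digraph *is built as follows.*

- *Each wire $w$ has two sets $U_w$ and $L_w$ of $h$ nodes each, with all arcs from $U_w$ to $L_w$.*
- *A positive switch is a leaf whose predecessors are the nodes of the sets $U_w$ of its wires. It counts as closed when it is observed.*
- *A negative switch is a root whose successors are the nodes of the sets $L_w$ of its wires. It counts as closed when it is unobserved.*
- *The node $V_r$ is a root with successors $L_s$.*
- *Any number of* probes *may be added at a wire $w$. A probe has predecessors $U_w$ and successors $L_w$.*

*A set $O$ is* good *if every $U_w$ has an unobserved node and every $L_w$ has an observed node.*

**Lemma A.9** *If $O$ is good, a probe at $w$ is in $Sen(O)$ exactly if closed switches join $w$ to $s$.*

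**Proof.** Let $Q_w$ consist of the unobserved nodes of $U_w$, the observed nodes of $L_w$, and all probes at $w$. Since $O$ is good, $Q_w$ is contained in $G_O$ and is connected there.

Unobserved nodes of $L_w$ and open positive switches are unobserved leaves, so they are absent from $G_O$. Observed nodes of $U_w$ and open negative switches are observed roots, so they are isolated in $G_O$. A closed switch is adjacent precisely to the sets $Q_w$ of its wires, and $V_r$ is adjacent precisely to $Q_s$. No arcs run between different sets $Q_w$. The claim follows from Lemma A.1. □

**Proposition A.10 (cf. Proposition 5.4)** *The stated bounds on $K_1(n)$ hold.*

**Proof.** *Lower bound in terms of $J$.* Let $m=\lfloor n/(9\ln n)\rfloor$ and $h=\lceil4\ln(4m)\rceil$. Take a network with terminals $s$ and $t$ that attains $J(m)$, and label its switches independently and uniformly at random. Build the simulating digraph with one probe at $t$. For large $n$, it has at most $(2h+1)m+1\le n$ nodes besides $V_r$. We pad it with isolated nodes.

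With probability at least $1-2m(3/4)^h\ge\frac12$, every $U_w$ has a node with time above ¾ and every $L_w$ has a node with time below ¼. This event is independent of the labels and times of the switches, and it makes $O_p$ good for all $p\in[\frac14,\frac34]$.

At each fixed time, the random labels make the states of the switches independent and fair. By the argument for (1), the connection between $s$ and $t$ changes $J(m)/2$ times on average during $[\frac14,\frac34]$. By Lemma A.9, the probe's membership changes at least $J(m)/4$ times on average. Some fixed labelling does at least as well.

*Upper bound in terms of $J$.* Let $f(O)=\mathbf 1[V_s\in Sen(O)]$. Entries and exits of $V_s$ alternate, so the number of changes is at most one plus twice the number of exits. By Lemma A.2, an exit is caused by a node in $Anc(O)$. The expected number of exits thus equals $\int_0^1\phi(p)\,dp$, where

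$$\phi(p)=\mathbb E\sum_{V_i\in Anc(O_p)}|\Delta_if(O_p)|.$$

Condition on the node set $A$ of the pruned digraph. This determines $Anc(O_p)$, as the set of nodes of $N$ with a successor in $A$. The condition says precisely that the nodes outside $A$ are unobserved, and that the nodes of $A\cap N$ without a successor in $A$ are observed. The nodes of $Anc(O_p)$ therefore remain independently unobserved with probability $q$, and switching one of them does not alter $A$.

Regard the nodes of $A$ as wires, and merge $V_r$ with its successors in $A$. Regard each $V_i\in Anc(O_p)$ as a switch that consists of $V_i$ and its successors in $A$, and that is closed when $V_i$ is unobserved. If $V_s\notin A$, the sum in $\phi(p)$ vanishes. Otherwise, by Lemma A.1, it counts the pivotal switches for the terminals $V_r$ and $V_s$.

Generate the states of these switches in two stages. First, each switch is left free with probability $\lambda=2\min(p,q)$, and otherwise fixed in its more likely state. Then the free switches receive fair states. Fixed switches amount to deleting a switch or merging wires, so the expected number of free pivotal switches is at most $J(n+1)$. Whether a switch is free is independent of whether it is pivotal. Hence $\phi(p)\le J(n+1)/\lambda$.

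We also have $\phi(p)\le n$. Using this bound within distance $1/(2n)$ of 0 and 1, and the previous bound elsewhere, we find $\int_0^1\phi\le1+J(n+1)\ln n$, as required.

*The exponents.* Clearly $K_1(n)\le K(n)$. For site percolation with density ½ on the triangular lattice, the expected number of sites that are pivotal for crossing an $\ell\times\ell$ rhombus is $\ell^{3/4+o(1)}$ [Smirnov & Werner, 2001, Garban & Steif, 2014]. Take the lattice edges and two opposite sides of the rhombus as wires, and take each site as a switch joining the wires that it touches. This network has $O(\ell^2)$ wires and switches. So $J(m)\ge m^{3/8-o(1)}$, and the lower bound on $K_1(n)$ follows. □

**Proposition A.11 (cf. Proposition 5.5)** *Every continuous curve is approximated on $[\varepsilon,1-\varepsilon]$.*

**Proof.** Let $R=[\varepsilon,1-\varepsilon]$, $\delta=\varepsilon/4$ and $b=\lceil1/\delta\rceil$. We first let all nodes be observed independently with probability $p\in R$. For $j=1,\dots,b$, the sets

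$$P_j=\{p\in R:g(p)\ge j/b\},\qquad P_j'=\{p\in R:g(p)\le(j-1)/b\}$$

are compact and disjoint. We construct a network that joins $s$ to a wire $t_j$ with probability at least $1-\delta$ on $P_j$, and at most $\delta$ on $P_j'$. If $P_j$ is empty, no switches are needed. Otherwise, let $\eta>0$ be the distance between the two sets, with $\eta=1$ if $P_j'$ is empty, and put $\gamma=\eta^2/4$.

Let $\alpha\in(0,1)$ be rational, and let $d$ be an integer with $\alpha d$ integral. A series of $\alpha d$ positive and $(1-\alpha)d$ negative switches conducts with probability

$$p^{\alpha d}q^{(1-\alpha)d}=e^{-d(\mathrm H(\alpha)+\mathrm{KL}(\alpha\|p))},$$

where $\mathrm H$ is the binary entropy and $\mathrm{KL}$ is the binary relative entropy. Place $\lceil e^{d(\mathrm H(\alpha)+\gamma)}\rceil$ such series in parallel between $s$ and $t_j$. If $\mathrm{KL}(\alpha\|p)\le\gamma/2$, this bundle fails to conduct with probability at most $\exp(-e^{d\gamma/2})$. If $\mathrm{KL}(\alpha\|p)\ge2\gamma$, it conducts with probability at most $2e^{-d\gamma}$.

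By compactness, there are finitely many rationals $\alpha$, each within $\eta/2$ of $P_j$, such that every $p\in P_j$ has $\mathrm{KL}(\alpha\|p)\le\gamma/2$ for one of them. For $p\in P_j'$, Pinsker's inequality gives $\mathrm{KL}(\alpha\|p)\ge2(\eta/2)^2=2\gamma$ for all of them. Their bundles in parallel, with $d$ large, form the required network.

Let the $b$ networks share only the wire $s$. A given $p\in R$ lies in $P_j\cup P_j'$ for all but at most one $j$. So the expected fraction of the wires $t_j$ that are joined to $s$ is within $\delta+1/b\le2\delta$ of $g(p)$. Choose $h$ such that $O$ is good with probability at least $1-\delta$ for every $p\in R$.

So far, the simulating digraph has a number $n_0$ of nodes besides $V_r$ that does not depend on $n$. Add $n-n_0$ probes, divided as evenly as possible over $t_1,\dots,t_b$. By Lemma A.9, for good $O$, the ratio $|Sen(O)|/n$ is within $O(1/n)$ of the fraction of the wires $t_j$ that are joined to $s$.

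This fraction, and the goodness of $O$, depend only on the $n_0$ fixed nodes. The restriction of a uniform $k$-subset of $N$ to these nodes is within total variation distance $o(1)$ of independent observation with probability $k/n$, uniformly in $k$. Hence $|e_k/n-g(k/n)|\le3\delta+o(1)\le\varepsilon$ for large $n$, whenever $k/n\in R$. By Definition A.8, no directed path has more than two arcs. □
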